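\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sorting Rules for Block Stacking\\and Airplane Refueling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much overhang is lost if $n$ blocks of arbitrary widths and masses are stacked, one per layer, according to a ranking that was fixed before the blocks were known? If the ranking may depend on $n$, we prove that the best possible approximation ratio is $(1+o(1))\ln n/\ln\ln n$. It is attained by sorting by $\text{width}^k/\text{mass}$, where $k^k=n$. For random rankings, judged by their expected overhang, the best ratio is $\Theta(\ln\ln n)$. If one ranking has to serve all $n$, every deterministic choice loses a factor $n^\epsilon$ for some $\epsilon>0$, whereas a suitable random choice loses only $O(\ln\ln n\cdot\ln\ln\ln n\cdots)$, the product continuing as long as its factors exceed one. Every random ranking loses a constant multiple of this product for infinitely many $n$. These results hold with and without counterweights, and also for the Airplane Refueling Problem.
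\end{abstract}

\section{Introduction.}

Can one build a good stack just by sorting the blocks? In two cases without counterweights, sorting is even optimal. If mass is proportional to width, Treeby~\cite{treeby} showed that the blocks should be arranged by width, the widest on top. If all widths are equal, they should be arranged by mass, the lightest on top~\cite{gamzu,gmeiner}.

Gmeiner and Schulz~\cite{gmeiner} introduced the Block-Stacking Problem for arbitrary widths and masses, where these two principles conflict. They proved it NP-hard and showed that its version without counterweights is the Airplane Refueling Problem in disguise. Harks~\cite{harks} has since proved that version NP-hard as well. Good approximations are nevertheless available. For stacks without counterweights, Gamzu and Segev~\cite{gamzu} provide a polynomial-time approximation scheme, and Lomachenko and Enikeev~\cite{lomachenko} obtain half the optimal overhang with a greedy algorithm. The latter builds the stack from the top and always selects a block maximizing $w/(M+m)$, where $w$ and $m$ are the half-width and mass of the block and $M$ is the mass already placed. Because of $M$, its preference between two blocks depends on the other blocks.

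The third problem studied in~\cite{gmeiner}, Robust Appointment Scheduling, suggests that this dependence might be unnecessary. Although it is equivalent to Airplane Refueling as far as exact solutions are concerned, sorting its jobs by a fixed ratio comes within a factor of $1.137$ of the optimal cost~\cite{hohn,mittal}, and a refined ratio achieves $1.0604$~\cite{schulz}. Gmeiner and Schulz note that their equivalence does not preserve approximation guarantees. This leads to our question: is there a score, computed for each block in isolation, such that sorting by it always produces a nearly optimal stack?

We show that there is none, and we determine how close one can get. A \emph{sorting rule} is any total order on all possible blocks, with no requirement of continuity or computability. The answer depends on whether the rule may be random and on whether it is designed for a known number $n$ of blocks; see Table~\ref{table}. There,
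\[
\lambda(t)=t\cdot\ln t\cdot\ln\ln t\cdots,
\]
where the product extends over all factors that exceed one.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & rule may depend on $n$ & one rule for all $n$\\ \hline
deterministic & $(1+o(1))\ln n/\ln\ln n$ & $O(n^\epsilon)$, but not $n^{o(1)}$\\
randomized & $\Theta(\ln\ln n)$ & $O(\lambda(\ln\ln n))$, but not $o(\lambda(\ln\ln n))$
\end{tabular}
\caption{The best approximation ratios of sorting rules, with or without counterweights. In the upper right entry, $\epsilon>0$ is arbitrary and the rule depends on it.}
\label{table}
\end{table}

To our knowledge, this question has not been considered for the overhang of a stack or the range of a fleet. The closest result is due to Schulz and Udwani~\cite{schulz}, who prove that sorting rules lose a factor $\Omega(n)$ for appointment scheduling with job-dependent underutilization costs. Orders chosen before the instance is known also appear in the space-filling curve heuristic for the Traveling Salesperson Problem~\cite{platzman} and in fixed priority algorithms~\cite{borodin}.

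Several ingredients of our proofs have precedents. Reducing to instances in which all scores are tied is familiar from the analysis of Smith's rule~\cite{hohn}. Gamzu and Segev~\cite[Appendix~A]{gamzu} obtain an $O(\log n)$-approximation by forming what in our language are width classes and choosing the best class for the given instance. Randomly shifted geometric rounding is a standard device (see, e.g.,~\cite{goemans}), and the function $\lambda$ is known from universal codes and unbounded search~\cite{bentley,elias}.

After fixing the model in Section~\ref{sec:model}, we treat deterministic rules in Section~\ref{sec:det}. We construct randomized rules in Section~\ref{sec:rand} and prove the matching lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:air} translates the results to airplanes.

\section{Block Stacking by Sorting.}\label{sec:model}

We use the model of~\cite{gmeiner}. Each layer holds one block, and block $i$ has half-width $w_i>0$ and mass $m_i>0$. With the blocks numbered from the top, we call $M_i=m_1+\dots+m_i$ the \emph{load} of block $i$. Without counterweights, this order achieves the overhang
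\begin{equation}\label{eq:plain}
\sum_i \frac{w_im_i}{M_i},
\end{equation}
whose $i$th term is the \emph{contribution} of block $i$. With counterweights, by~\cite[Theorem~1 and Equation~(1)]{gmeiner}, it achieves
\begin{equation}\label{eq:counter}
\max_p\ \bigg[w_p\Big(2-\frac{m_p}{M_p}\Big)+\sum_{i>p}\frac{w_im_i}{M_i}\bigg].
\end{equation}
For a set $B$ of blocks, let $\OPT(B)$ and $\OPT^+(B)$ be the maxima of~\eqref{eq:plain} and~\eqref{eq:counter} over all orders.

\begin{definition}[Sorting Rule]
Every block carries, besides its half-width and mass, a label from $\mathbb N$. Blocks that differ only in their labels are \emph{copies} of the same \emph{type}. A \emph{sorting rule} is a total order on all labeled blocks. It stacks any finite set $B$ in this order, starting from the top. A \emph{randomized sorting rule} is a random such order, drawn independently of $B$.
\end{definition}

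Labels allow a rule to separate identical blocks, for example by giving each block its own random score. Our lower bounds cover such rules, while our upper bounds use labels only to break ties.

Let $\ALG(B)$ and $\ALG^+(B)$ be the values of~\eqref{eq:plain} and~\eqref{eq:counter} for the order produced by a rule. Thus, when counterweights are allowed, the protruding block $p$ is chosen optimally after sorting. Taking suprema over all nonempty sets of at most $n$ blocks, define
\[
\rho(n)=\sup\frac{\OPT}{\E[\ALG]},\qquad
\rho^+(n)=\sup\frac{\OPT^+}{\E[\ALG^+]},\qquad
\rho^-(n)=\sup\frac{\OPT}{\E[\ALG^+]}.
\]
The first two are the approximation ratios without and with counterweights. If $w_{\max}$ is the largest half-width, then~\eqref{eq:counter} is at least~\eqref{eq:plain}, is at least $w_{\max}$, and exceeds~\eqref{eq:plain} by at most $2w_{\max}$. Hence
\[
\rho^-\le\rho\qquad\text{and}\qquad\rho^-\le\rho^+\le\rho+2 .
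\]
To cover both versions, we therefore prove upper bounds for $\rho$ and lower bounds for $\rho^-$.

\subsection{Two Ways to Fail.}

Sorting by width can be ruined by one heavy block. If $n-1$ blocks of half-width $1$ have masses $1,2,4,\dots$, they reach an overhang of at least $(n-1)/2$. An extremely heavy block of half-width $2$ on top of them reduces~\eqref{eq:plain} to about $2$. Sorting by mass can be ruined by many narrow blocks. Beneath $n-1$ extremely narrow blocks of mass $1$, a block of half-width $1$ and mass $2$ contributes only $2/(n+1)$. A good rule must guard against both dangers.

We will repeatedly use the following facts about~\eqref{eq:plain}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[a)] Removing blocks from a stack does not decrease the contribution of any remaining block. Adding blocks to $B$ does not decrease $\OPT(B)$.
\item[b)] Blocks of half-width $w$, with masses at least $\mu$ and total mass $M$, together contribute at most $w(1+\ln(M/\mu))$ to any stack.
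\item[c)] For blocks of equal width, stacking by non-decreasing mass is optimal.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{a)} Removing blocks decreases loads, and new blocks can be placed at the bottom.

\textit{b)} Remove all other blocks. Then $m_1/M_1=1$, and $m_i/M_i\le\ln(M_i/M_{i-1})$ for $i\ge2$.

\textit{c)} This is the exchange argument of~\cite[Lemma~2]{gmeiner}. If $a$ lies directly on $b$, beneath blocks of total mass $M$, swapping them changes the overhang by a positive multiple of $1/(M+m_b)-1/(M+m_a)$.
\end{proof}

\section{Deterministic Rules.}\label{sec:det}

\subsection{Sorting by a Power of the Width.}

A compromise between width and mass is to sort by $w^k/m$. We first consider blocks for which all these scores are tied, so that the rule might produce any order.

\begin{lemma}\label{lem:power}
Let $k,n\ge3$, $\delta=1/k+1/n$, and $\gamma=\max\{1,\delta n^{1/k}\}$. Every stack of at most $n$ blocks with $w_i=m_i^{1/k}$ and total mass $M$ satisfies
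\[
\frac{1-\delta}{\gamma}\,M^{1/k}\le\sum_i\frac{w_im_i}{M_i}\le kM^{1/k}.
\]
\end{lemma}

\begin{proof}
Put $a=1/k$ and $g(x)=(1-(1-x)^a)/x$. The power series of $g$ has positive coefficients, so $g$ is convex and increases from $g(0)=a$ to $g(1)=1$. In particular, $g(1/n)\le\delta$. With $x_i=m_i/M_i$ and $M_0=0$, we compare the contribution $c_i=M_i^ax_i^{1+a}$ with
\[
d_i=M_i^a-M_{i-1}^a=M_i^ax_i\,g(x_i).
\]
The $d_i$ sum to $M^a$, and $c_i\le M_i^ax_i\le kd_i$. This proves the upper bound.

The inequality $g(x)\le\gamma x^a$ holds at $x=1/n$ and at $x=1$. Its left side is convex and its right side concave, so it holds in between. Thus $d_i\le\gamma c_i$ if $x_i\ge1/n$, while $d_i\le\delta M^a/n$ otherwise. Summing gives $M^a\le\gamma\sum_ic_i+\delta M^a$.
\end{proof}

Since the overhang is linear in the widths, the tied case is all we need.

\begin{theorem}\label{thm:power}
For $k,n\ge3$, sorting by non-increasing $w^k/m$ has
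\[
\rho(n)\le\frac{\max\{k,\,(1+k/n)\,n^{1/k}\}}{1-1/k-1/n}.
\]
\end{theorem}

\begin{proof}
Number the blocks of $B$ in sorted order, and put $s_i=w_i/m_i^{1/k}$ and $s_{|B|+1}=0$. If block $i$ has load $M_i'$ in some stack, the overhang of that stack is
\[
\sum_j(s_j-s_{j+1})\sum_{i\le j}\frac{m_i^{1/k}m_i}{M_i'},
\]
where all coefficients $s_j-s_{j+1}$ are nonnegative. By Lemmas~\ref{lem:basic}a and~\ref{lem:power}, the inner sum is at most $k(m_1+\dots+m_j)^{1/k}$. In the sorted stack, blocks $1,\dots,j$ are on top, so the inner sum is at least $(1-\delta)\gamma^{-1}(m_1+\dots+m_j)^{1/k}$. Hence $\rho(n)\le k\gamma/(1-\delta)$.
\end{proof}

\subsection{A Lower Bound for All Rules.}

Blocks with $m=w^k$ also defeat every other rule. Among a range of such types, consider the one that the rule puts first. If it is wide, a single copy crushes the lighter types. If it is narrow, many copies crush the wider types.

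\begin{lemma}\label{lem:traps}
Let $k$ be a sufficiently large integer and $n\ge(10k)^k$. Every deterministic sorting rule satisfies
\[
\text{a)}\quad\rho^-(k^4)\ge k-3\ln k
\qquad\text{or}\qquad
\text{b)}\quad\rho^-(n)\ge\frac{k\,n^{(k-3)/k^2}}{2\ln n}.
\]
\end{lemma}

\begin{proof}
Let $P=\lceil k\ln k\rceil$, $L=\lfloor(1-3/k)\ln n\rfloor$, and $N=\lceil2ke^{L+L/k}\rceil$. Then $L\ge P$. For $x=0,\dots,2P+L$, let type $x$ have half-width $w_x=e^{x/k}$ and mass $e^x$.

For $P\le t\le2P+L$, a \emph{staircase} $S_t$ consists of $k$ copies of each of the types $t-P+1,\dots,t$. Its mass is at most $2ke^t$. If it is stacked lightest first, the mass above the copies of type $x$ is at most $ke^x/(e-1)$, so they contribute at least
\[
w_x\sum_{j=1}^k\frac1{k/(e-1)+j}\ge w_x\ln\frac{ke+e-1}{k+e-1}\ge w_x\Big(1-\frac2k\Big).
\]
Since $\sum_{j=0}^{P-1}e^{-j/k}\ge k-1$, the staircase reaches an overhang of at least $(k-3)w_t$.

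Take $2N$ copies of each type and scan them in the order of the rule until $N$ copies of some type $p$ have been seen. These precede at least $N\ge k$ further copies of every type, from which we can form any staircase.

To make counterweights negligible, repeat this procedure for $j=0,1,2,\dots$ with all masses multiplied by $e^{j(2P+L+1)}$. Some value $p$ occurs in infinitely many of these families. We take a staircase $S_t$ from each of $T$ such families. Their union still has at most $k$ blocks for each mass $e^x$, so the calculation above gives
\[
\OPT\ge T(k-3)w_t .
\]
To each staircase we add some of the early copies of type $p$ from its family. By Lemma~\ref{lem:basic}a, we may bound the contributions to the sorted stack one family at a time.

\textit{a)} If $p\ge2P$, let $t=p-\lceil2\ln k\rceil$ and $T=k$, and add one early copy per family. It contributes at most $w_p$, and the staircase beneath it at most $w_t\cdot2ke^{t-p}\le2w_t/k$. Thus
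\[
\ALG^+/T\le w_p+2w_t/k+2w_p/k=w_t\big(1+(2\ln k+O(1))/k\big).
\]
There are $k(kP+1)\le k^4$ blocks, and a) follows.

\textit{b)} If $p<2P$, let $t=p+L$ and $T=\lceil e^{L/k}\rceil$, and add all $N$ early copies per family. They contribute at most $w_p(1+\ln N)$, and the staircase beneath them at most $w_t\cdot2ke^L/N\le w_p$. As $w_{\max}=w_t\le Tw_p$, we get $\ALG^+/T\le w_p(4+\ln N)$. The number of blocks is
\[
T(N+kP)\le10k\,e^{L(1+2/k)}\le10k\,n^{1-1/k}\le n .
\]
Therefore $\rho^-(n)\ge(k-3)e^{L/k}/(4+\ln n)$, which implies b).
\end{proof}

\begin{theorem}\label{thm:det}
The following hold with and without counterweights.
\begin{itemize}
\item[a)] The best ratio for $n$ blocks of a deterministic sorting rule that may depend on $n$ is $(1+o(1))\ln n/\ln\ln n$.
\item[b)] For every $\epsilon>0$, some fixed deterministic rule has ratio $O(n^\epsilon)$. For every fixed deterministic rule, there is an $\epsilon>0$ such that its ratio is at least $n^\epsilon$ for all large $n$.
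\end{itemize}
\end{theorem}

\begin{proof}
\textit{a)} With $k^k=n$, Theorem~\ref{thm:power} gives the ratio $k+O(1)=(1+o(1))\ln n/\ln\ln n$. Conversely, let $k=\lfloor\ln n/(1+\ln\ln n)\rfloor$. For large $n$, we have $k^4\le n$, $n^{1/k}\ge e\ln n\ge10k$, and $n^{(k-3)/k^2}\ge(e\ln n)^{1-3/k}\ge2\ln n$. Either case of Lemma~\ref{lem:traps} now gives $\rho^-(n)\ge k-3\ln k$.

\textit{b)} The first claim is Theorem~\ref{thm:power} with a fixed $k\ge\max\{3,1/\epsilon\}$. For the second, if a rule satisfies case a) of Lemma~\ref{lem:traps} for all large $k$, then $\rho^-(n)\ge n^{1/5}$ for large $n$. Otherwise, there is one large $k$ for which it satisfies case b) for all $n\ge(10k)^k$.
\end{proof}

\section{Randomized Rules.}\label{sec:rand}

Sorting by $w^k/m$ means sorting by $\ln m-k\ln w$, so the advantage granted for width grows steadily. Our randomized rules grant it in large jumps at unpredictable widths.

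\begin{definition}[Bonus Rule]
Let $(\omega_c)_{c\in\mathbb Z}$ increase from $0$ to $\infty$, and let $F\colon\mathbb Z\to\mathbb R$ be non-decreasing. Block $i$ belongs to \emph{class} $c(i)=c$ if $\omega_c\le w_i<\omega_{c+1}$. The associated \emph{bonus rule} sorts by non-decreasing $\ln m_i-F(c(i))$, breaking ties by width and then by label.
\end{definition}

Given at most $n$ blocks, let $U_c$ be the optimal overhang of the blocks of class $c$ when their half-widths are replaced by $1$. Call class $c$ \emph{shielded} if $F(c)-F(c-1)\ge2\ln n$. Narrower blocks can hardly harm a shielded class, and the harm done by wider blocks can be charged to their own contributions.

\begin{lemma}\label{lem:shield}
If class $c$ is shielded, the stack built by the bonus rule satisfies
\[
U_c\le\Big(1+\frac1n\Big)\sum_{i:\,c(i)=c}\frac{m_i}{M_i}
+\sum_{i:\,c(i)>c}\big(3+F(c(i))-F(c)\big)\frac{m_i}{M_i}.
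\]
\end{lemma}

\begin{proof}
We remove all other classes and follow the sum $\Sigma$ of mass divided by load over class $c$. This class is stacked lightest first, so at the end $\Sigma=U_c$ by Lemma~\ref{lem:basic}c.

First remove the lower classes, and let $M_i'$ be the new loads. A block of a lower class above a block $b$ of class $c$ has mass at most $m_b/n^2$. Hence
\begin{equation}\label{eq:shield}
M_i\le M_i'+m_b/n\qquad\text{for every remaining block $i$ at or above $b$.}
\end{equation}
Taking $i=b$ shows that $\Sigma$ has grown by a factor of at most $1+1/n$.

Next remove the blocks of higher classes, from the bottom to the top. When block $i$ is removed, only blocks of class $c$ are beneath it. If there are none, $\Sigma$ does not change. Otherwise, let $\mu$ be the mass of the first of them and $A=M_i'-m_i+\mu$ its new load, and put $z=m_i/A$. A block $b$ beneath $i$ with new load $t$ gains $m_bm_i/(t(t+m_i))$. Thus $\Sigma$ grows by at most
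\[
\frac{m_i}{A+m_i}+\int_A^\infty\frac{m_i\,dt}{t(t+m_i)}
=\frac z{1+z}+\ln(1+z)\le\frac z{1+z}\big(2+\ln(1+z)\big),
\]
where the last step is equivalent to $\ln(1+z)\le z$. By~\eqref{eq:shield}, we have $z/(1+z)=m_i/(M_i'+\mu)\le m_i/M_i$. By the definition of the rule, $z\le m_i/\mu\le e^{F(c(i))-F(c)}$, so $\ln(1+z)\le1+F(c(i))-F(c)$.
\end{proof}

\subsection{A Known Number of Blocks.}

If $n$ is known, we can shield every class.

\begin{theorem}\label{thm:known}
For every large $n$, there is a randomized sorting rule with $\rho(n)\le\ln\ln n+\ln\ln\ln n+O(1)$.
\end{theorem}

\begin{proof}
Let $Q=\ln n\cdot\ln\ln n$, draw $\theta$ uniformly from $[0,1]$, and use the bonus rule with $\omega_c=Q^{c+\theta}$ and $F(c)=2c\ln n$. Multiplying the inequalities of Lemma~\ref{lem:shield} by $\omega_c$ and summing them gives
\[
\sum_c\omega_cU_c\le\Big(1+\frac1n+\sum_{v\ge1}\frac{3+2v\ln n}{Q^v}\Big)\ALG
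=\Big(1+O\Big(\frac1{\ln\ln n}\Big)\Big)\ALG .
\]
If $M_i^*$ denotes the loads in an optimal stack, the left side is at least $\sum_i\omega_{c(i)}m_i/M_i^*$ by Lemma~\ref{lem:basic}a. Moreover,
\[
\E[\omega_{c(i)}]=w_i\int_0^1Q^{-s}\,ds=w_i\,\frac{1-1/Q}{\ln Q}.
\]
Hence $\rho(n)\le(1+O(1/\ln\ln n))\ln Q=\ln Q+O(1)$.
\end{proof}

\subsection{An Unknown Number of Blocks.}

A bonus rule for all $n$ needs arbitrarily large jumps. These must be rare, since a large jump lets heavy blocks crush the classes just below it. The right frequency is described by $\lambda$. Formally, $\lambda(t)=1$ for $0\le t\le1$, and $\lambda(t)=t\,\lambda(\ln t)$ for $t>1$. This function is continuous and non-decreasing, and $\lambda(t)\ge t$.

\begin{lemma}\label{lem:lambda}
For $t\ge0$ and $C\ge1$, we have $\int_t^{e^t}ds/\lambda(s)=1$ and $\lambda(Ct)\le C^2\lambda(t)$.
\end{lemma}

\begin{proof}
The integral equals $1$ at $t=0$, and its derivative is $e^t/\lambda(e^t)-1/\lambda(t)=0$. Away from a discrete set, $\sigma(t)=t\lambda'(t)/\lambda(t)$ vanishes for $t<1$ and satisfies $\sigma(t)=1+\sigma(\ln t)/\ln t$ for $t>1$. Thus $\sigma=1$ on $(1,e)$, $\sigma\le2$ on $(e,e^e)$, and, inductively, $\sigma\le1+2/e$ beyond. Integrating $\sigma\le2$ with respect to $\ln t$ proves the second claim.
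\end{proof}

\begin{theorem}\label{thm:unknown}
There is a single randomized sorting rule with $\rho(n)=O(\lambda(\ln\ln n))$.
\end{theorem}

\begin{proof}
For each integer $j\ge1$, let $p_j$ be the smallest power of two that is at least $4\lambda(j)$. Choose nested residue classes $\mathbb Z=R_0\supseteq R_1\supseteq R_2\supseteq\cdots$, where $R_j$ is uniformly random among the residue classes modulo $p_j$ contained in $R_{j-1}$. Almost surely, every integer $c$ has a finite height $h(c)=\max\{j:c\in R_j\}$. We use the bonus rule with
\[
\omega_c=4^c\qquad\text{and}\qquad F(c)-F(c-1)=2^{h(c)} .
\]

Now consider at most $n$ blocks, where $n\ge2$. Put $J=\lceil\log_2(2\ln n)\rceil$ and $V=2^J$. Call class $c$ \emph{good} if $c\in R_J$ and $c+v\notin R_v$ for $v=1,\dots,V$. A good class is shielded and satisfies $F(c+v)-F(c)<2^v$ for $v\le V$.

Condition on $c\in R_J$. For $v\le J$, we have $c\in R_v$ and $0<v<p_v$, so $c+v\notin R_v$. For $v>J$, the event $c+v\in R_v$ has probability $p_J/p_v$ if $p_J$ divides $v$, and probability zero otherwise. Since $p_J\ge4J$, these probabilities sum to at most
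\[
\sum_{v\le V,\ p_J\mid v}\frac{p_J}{4\lambda(v)}
\le\frac12\sum_{v\le V,\ p_J\mid v}\int_{v-p_J/2}^{v}\frac{ds}{\lambda(s)}
\le\frac12\int_J^{e^J}\frac{ds}{\lambda(s)}=\frac12 .
\]
Each class is therefore good with probability at least $1/(2p_J)\ge1/(16\lambda(J))$.

Let $c^*$ be the class of the widest block. The classes below $c^*-V$ contribute at most $n4^{-V}w_{\max}\le\OPT/2$ to an optimal stack, so
\[
\OPT\le8\sum_{c\ge c^*-V}\omega_cU_c .
\]
On the other hand, Lemma~\ref{lem:shield} gives
\[
\sum_{\text{good }c\ge c^*-V}\omega_cU_c\le\Big(2+\sum_{v\ge1}\frac{3+2^v}{4^v}\Big)\ALG=4\,\ALG .
\]
The numbers $\omega_cU_c$ are not random. Taking expectations yields $\rho(n)\le512\lambda(J)$, which is $O(\lambda(\ln\ln n))$ by Lemma~\ref{lem:lambda}.
\end{proof}

\section{The Limits of Randomization.}\label{sec:lower}

We begin with an example. Let $L=\lfloor\log_2n\rfloor-1$ and $r=\lceil(\ln L)^2\rceil$. For $\ell=r,\dots,L$, take a group of $2^\ell$ blocks of mass $2^{-\ell}$ and half-width $1/\ell$. Stacking $r$ blocks from each group, lightest first, gives an overhang of at least
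\[
\sum_{\ell=r}^L\frac1\ell\sum_{j=1}^r\frac1{r+j}=(\ln2-o(1))\ln\ln n .
\]
If each group is kept together, however, the top group contributes at most $\ln2+1/r$ and the $i$th group, for $i\ge2$, at most $1/(r(i-1))$. Even with counterweights, the overhang is at most $\ln2+o(1)$. Among rules that keep identical blocks together, Theorem~\ref{thm:known} is thus optimal, including its leading constant.

A rule that uses labels can escape this example by promoting a random sample of each group. For arbitrary rules, we need instances in which every collection of blocks is threatened both by many narrower blocks and by a few wider ones. The following lemma will show that few collections escape both threats.

\subsection{A Counting Lemma.}

We consider grid points $(x,y)$ with \emph{column} $x$ and \emph{row} $y$. For $j\ge0$, a \emph{$j$-interval} is a set of columns of the form $\{i16^j,\dots,(i+1)16^j-1\}$.

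\begin{lemma}\label{lem:count}
Let $s\ge0$ and $H\ge1$ be integers, let $A\ge1$, and let $X$ be a positive multiple of $16^{2H}$. Let $W\subseteq\{0,\dots,X-1\}\times\{0,\dots,H\}$. Suppose that, for all $(x,y)\in W$ and $j\ge1$, at most $A4^j$ points $(x',y+s+j)\in W$ have $x'\ge x$ in the $j$-interval of $x$. Then
\[
|W|\le(s+10+2\log_2A)\,X .
\]
\end{lemma}

\begin{proof}
Let $y_j(x)$ be the lowest row that contains a point of $W$ in a column $x'\le x$ of the $j$-interval of $x$. If there is none, put $y_j(x)=H+1$. Define
\[
\varphi_j(x)=\min_{i\ge j}\,\big(y_i(x)+i\big)\in\{j,\dots,j+H+1\}.
\]
In each column, at most $s$ points of $W$ have $y<y_0(x)+s$. Consider any other point $(x,y)\in W$. The sequence $y_j(x)+j$ starts at or below $y-s$, increases by at most one per step, and tends to infinity. We \emph{assign} the point to the last index $j$ with $y_j(x)+j\le y-s$. Then $j\le H$ and
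\[
y_j(x)+j=\varphi_j(x)=y-s .
\]

Fix $j\le H$, and split each $j$-interval into maximal \emph{runs} of consecutive columns on which $\varphi_j$ is constant. Within a run, all points assigned to $j$ lie in the same row $y$. For the leftmost of them, $y_j(x)=y-s-j$. Hence the same $j$-interval contains a point of $W$ in row $y-s-j$, weakly to the left of them all. It follows that the run contains at most $\min\{16^j,A4^j\}$ points assigned to $j$; for $j=0$ this is trivial.

It remains to count the runs. Within a $j$-interval, $\varphi_j$ is non-increasing. If $x$ and $x+1$ lie in different $i$-intervals but in the same $(i+1)$-interval, where $i\ge j$, then
\[
\varphi_j(x+1)\le\varphi_{i+1}(x+1)\le\varphi_{i+1}(x)\le\varphi_j(x)+i+1-j .
\]
The increases of $\varphi_j$ therefore total at most $\sum_{i\ge j}(i+1-j)X/16^i\le2X/16^j$. Consequently, it decreases at most $2X/16^j+H+1\le3X/16^j$ times, and there are at most $4X/16^j$ runs. Altogether,
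\[
|W|\le sX+4X\sum_{j\ge0}\min\{1,A4^{-j}\}\le(s+10+2\log_2A)X.\qedhere
\]
\end{proof}

\subsection{Random Sets of Blocks.}

Let $H$ be a large integer. Put $K=H^216^{4H}$ and, for $u=0,\dots,2H$,
\[
L_u=H^216^u\qquad\text{and}\qquad N_u=2^{4L_u}.
\]
For $t,J\in\{1,\dots,H\}$, we construct a random set $B(t,J)$ as follows.
\begin{itemize}
\item For all integers $-2H<y\le4H$ and $0\le z<K$, fix $N_{2H}$ copies of the type with half-width $2^y$ and mass $2^z$. Number the copies of each type uniformly at random. The same numbering is used for all $t$ and $J$.
\item The \emph{bundle} of \emph{level} $u$ in row $y$ and column $x$, where $0\le x<K/L_u$, consists of the copies numbered $1,\dots,N_u$ of each type with half-width $2^y$ and mass $2^z$, $xL_u\le z<(x+1)L_u$.
\item For every level $u\le2J$ and every \emph{offset} $s\in\{0,\dots,3H\}$, select each bundle of level $u$ in row $t-u+s$ independently with probability $4^{-s}$. Let $B(t,J)$ be the union of the selected bundles.
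\end{itemize}
Bundles of offset zero are always selected. In particular, $B(t,J)$ contains blocks of half-width $2^t$ with masses $1,2,\dots,2^{K-1}$. Thus
\begin{equation}\label{eq:size}
\OPT(B(t,J))\ge2^tK/2
\qquad\text{and}\qquad
|B(t,J)|\le6HKN_{2J}\le2^{5H^2256^J}.
\end{equation}

For the next two lemmas, fix a deterministic sorting rule. We call the numbering \emph{regular} if, for every type and every $u\ge1$, at least $2^{2L_u}$ of the copies numbered $1,\dots,N_u$ precede, in the order of the rule, all copies numbered $1,\dots,N_{u-1}$.

\begin{lemma}\label{lem:regular}
The numbering is regular with probability at least $1-2^{-H}$.
\end{lemma}

\begin{proof}
The condition fails for a given type and level only if, among the copies numbered up to $N_u$, one of the $2^{2L_u}$ earliest has a number at most $N_{u-1}$. This has probability at most $2^{2L_u}N_{u-1}/N_u\le2^{-L_u}\le2^{-16H^2}$. There are $12H^2K=12H^42^{16H}$ such conditions.
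\end{proof}

A bundle \emph{arrives} at the position of its earliest block in the order of the rule. A bundle of level $u$ in column $x$ and row $y$ has blocks of mass at least $2^{xL_u}$ and total mass at most $2^{(x+5)L_u}$. By Lemma~\ref{lem:basic}b, it contributes at most
\begin{equation}\label{eq:bundle}
4L_u2^y .
\end{equation}
We call a selected bundle \emph{buried} if the blocks of $B(t,J)$ that precede its arrival have total mass at least $2^{(x+6)L_u}$. It then contributes at most $2^{y-L_u}$. Let $Z_{u,s}(t,J)$ be the number of selected bundles of level $u$ and offset $s$ that are not buried.

\begin{lemma}\label{lem:bury}
For every regular numbering and all $u,s\in\{0,\dots,H\}$,
\[
\sum_{t=1}^H\ \sum_{J=\max\{u,1\}}^H\E[Z_{u,s}(t,J)]=O\big((s+1)\,4^{-s}HK/L_u\big),
\]
where the expectation is over the selection and the implied constant is absolute.
\end{lemma}

\begin{proof}
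Identify the bundles of level $u$ with points $(x,y)$. There are $X=K/L_u$ columns, a multiple of $16^{2H}$. For a point in one of the $H$ rows $y=t-u+s$, we define two quantities that depend only on the rule and the numbering:
\begin{itemize}
\item $h(x,y)$ is the largest $h\in\{0,\dots,H\}$ such that, for all $1\le j\le h$, the bundle $(x,y)$ arrives before every bundle $(x',y-s-j)$ with $x'$ in the $j$-interval of $x$.
\item $D(x,y)=\sum_{j=1}^H4^{-2s-j}d_j$, where $d_j$ counts the bundles $(x',y+s+j)$ with $x'\ge x+6$ that arrive before $(x,y)$.
\end{itemize}

We first use the narrower blocks. Suppose that $J\ge u$ and $J>h(x,y)$. For some $1\le j\le J$, a bundle $(x',y-s-j)$ in the same $j$-interval arrives before $(x,y)$. Its earliest block has mass at least $2^{xL_u-L_{u+j}}$ and a number at most $N_u\le N_{u+j-1}$. Its row is $t-(u+j)$, where all bundles of level $u+j\le2J$ are selected. By regularity, that block is preceded by at least $2^{2L_{u+j}}$ copies belonging to $B(t,J)$. Their mass is at least $2^{xL_u+L_{u+j}}\ge2^{(x+6)L_u}$, so $(x,y)$ is buried whenever it is selected.

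Now we use the wider blocks. Each bundle counted by $d_j$ has offset $2s+j\le3H$. If it is selected, its earliest block alone buries $(x,y)$. By independence, $(x,y)$ is selected and not buried with probability at most $4^{-s}e^{-D(x,y)}$. The double sum in the lemma is therefore at most
\begin{equation}\label{eq:weighted}
4^{-s}\sum_{(x,y)}h(x,y)\,e^{-D(x,y)} .
\end{equation}

For integers $a\ge1$ and $r$, let $W_{a,r}$ consist of the points with $D(x,y)\le a$ and $r\le y<r+h(x,y)$. It lies in rows $r,\dots,r+H$. Suppose that $(x,y)$ and $(x',y+s+j)$ belong to $W_{a,r}$ and to the same $j$-interval, where $j\ge1$. Then
\[
H\ge h(x',y+s+j)>y+s+j-r\ge j,
\]
so the second bundle arrives before the first. For fixed $(x,y)$ and $j$, the number of such points with $x'\ge x$ is thus at most $6+d_j\le7a\,16^s4^j$. Lemma~\ref{lem:count} gives $|W_{a,r}|=O((s+a)X)$.

A point with $D(x,y)\le a$ belongs to $W_{a,r}$ for exactly $h(x,y)$ values of $r$, and at most $2H$ values of $r$ occur in all. Counting each point with $a=\lfloor D(x,y)\rfloor+1$, we bound~\eqref{eq:weighted} by
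\[
4^{-s}\sum_{a\ge1}e^{1-a}\sum_r|W_{a,r}|=O\big((s+1)4^{-s}HX\big).\qedhere
\]
\end{proof}

We can now prove one inequality that contains both lower bounds. It limits how well a rule can perform for many different numbers of blocks at once.

\begin{theorem}\label{thm:budget}
There is an absolute constant $C$ such that, for all sufficiently large integers $J_0$, every randomized sorting rule satisfies
\[
\sum_{J=J_0}^{\lfloor e^{J_0}\rfloor}\frac1{\rho^-(\exp(e^{8J}))}\le C .
\]
\end{theorem}

\begin{proof}
Let $H=\lfloor e^{J_0}\rfloor$. For $J\ge J_0$, \eqref{eq:size} gives $|B(t,J)|\le\exp(e^{8J})$. On each possible set $B(t,J)$, the expectation of $\ALG^+/\OPT$ over the randomness of the rule is hence at least $1/\rho^-(\exp(e^{8J}))$. Exchanging the two expectations, as in Yao's principle~\cite{yao}, it suffices to show that every deterministic rule satisfies
\begin{equation}\label{eq:goal}
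\sum_{t=1}^H\sum_{J=1}^H\E\bigg[\frac{\ALG^+(B(t,J))}{\OPT(B(t,J))}\bigg]=O(H).
\end{equation}

We always have $\ALG^+\le\OPT+2w_{\max}\le3\,\OPT$. By Lemma~\ref{lem:regular}, irregular numberings thus account for at most $3H^22^{-H}$ in~\eqref{eq:goal}.

Fix a regular numbering. Then $\ALG^+$ is at most $2w_{\max}$ plus the contributions of all selected bundles, where $2w_{\max}\le2^{t+3H+1}\le2^{-H}2^tK$. Summed over the selected bundles of level $u$ and offset $s$, the bound~\eqref{eq:bundle} has expectation $4\cdot2^{-u-s}2^tK$. Hence the bundles with $u>J$ or $s>J$ contribute $O(2^{-J})2^tK$ in expectation. A buried bundle contributes at most $2^{-H}$ times~\eqref{eq:bundle}, so the buried bundles contribute $O(2^{-H})2^tK$ in expectation. Dividing by $\OPT\ge2^tK/2$ gives
\[
\E\bigg[\frac{\ALG^+(B(t,J))}{\OPT(B(t,J))}\bigg]
\le O(2^{-J})+\sum_{u,s\le J}\frac{8L_u2^{s-u}}{K}\,\E[Z_{u,s}(t,J)] .
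\]
By Lemma~\ref{lem:bury}, the sum over $t$ and $J$ is
\[
O(H)+\sum_{u,s\ge0}O\big((s+1)2^{-u-s}H\big)=O(H).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rand}
The following hold with and without counterweights.
\begin{itemize}
\item[a)] The best ratio for $n$ blocks of a randomized sorting rule that may depend on $n$ is $\Theta(\ln\ln n)$.
\item[b)] Some fixed randomized rule has ratio $O(\lambda(\ln\ln n))$. There is an absolute constant $c>0$ such that every fixed randomized rule has ratio at least $c\,\lambda(\ln\ln n)$ for infinitely many $n$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:known} and~\ref{thm:unknown}.

\textit{a)} Let $J_0=\lfloor(\ln\ln n)/16\rfloor$. Since $\rho^-$ is non-decreasing, the terms $J=J_0,\dots,2J_0$ in Theorem~\ref{thm:budget} give $\rho^-(n)\ge J_0/C$.

\textit{b)} By Lemma~\ref{lem:lambda}, $\sum_{J=J_0}^{\lfloor e^{J_0}\rfloor}1/\lambda(J)\ge1$. For every large $J_0$, Theorem~\ref{thm:budget} therefore yields some $J\ge J_0$ with
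\[
\rho^-(\exp(e^{8J}))\ge\frac{\lambda(J)}C\ge\frac{\lambda(8J)}{64C}.
\]
Take $n=\lfloor\exp(e^{8J})\rfloor$.
\end{proof}

\section{The Airplane Refueling Problem.}\label{sec:air}

In the Airplane Refueling Problem, airplanes with tank volumes $v_i>0$ and consumption rates $c_i>0$ share fuel and leave the fleet one at a time. If they are numbered in reverse order of departure, the last one travels the distance $\sum_iv_i/(c_1+\dots+c_i)$. As Gmeiner and Schulz observed~\cite[Theorem~9]{gmeiner}, this is~\eqref{eq:plain} with $m_i=c_i$ and $w_i=v_i/c_i$. A sorting rule is now an order of departure on all possible airplanes, agreed upon before the fleet is assembled.

\begin{corollary}
Theorem~\ref{thm:det} and Corollary~\ref{cor:rand} hold for sorting rules for the Airplane Refueling Problem. For $n$ airplanes, departure in non-decreasing order of $v^k/c^{k+1}$, where $k^k=n$, is asymptotically optimal among deterministic sorting rules.
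\end{corollary}

In particular, the constant-factor ratio rules for Robust Appointment Scheduling~\cite{mittal,schulz} have no counterpart for airplanes or blocks, even with randomization.

\section{Conclusion.}

No ranking chosen in advance guarantees a constant fraction of the optimal overhang, although a greedy algorithm that knows the current load does. For a known number of blocks, the score $w^k/m$ is asymptotically as good as any deterministic ranking, and randomization reduces the loss from about $\ln n/\ln\ln n$ to $\Theta(\ln\ln n)$. Not knowing the number of blocks costs a deterministic rule a power of $n$, but it costs a randomized rule only the remaining iterated logarithms. We leave open whether randomized rules that separate identical blocks can improve the leading constant in Theorem~\ref{thm:known}.

\end{document}
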